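# Dimension-free function space analysis of Random Forests of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elisha and Dekel proved a Jackson estimate and a Besov norm equivalence for the wavelet decomposition of a Random Forest. Their constants are free of the dimension when the local fits are constant. We prove both results, with dimension-free constants, for polynomial fits of every order $r$. Suppose there are $J$ trees and no child takes more than a fraction $\rho$ of its parent. We obtain the Jackson constant $C(p,\alpha)\,(rJ/(1-\rho))^{1-1/p}$ in $L_p$, $p>1$, and its order cannot be improved for general fits. For least squares fits, with $p=2$ or $r=1$, we determine the order of the worst-case $M$-term error jointly in $M\ge J$, $J$ and $\rho$. This includes trees with no balance condition, where the rate $M^{-\alpha}$ fails and the exact rate is $M^{-\alpha(\alpha+1/p)/(\alpha+1)}$. For a single tree we also prove a dimension-free inverse estimate.

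## 1 Introduction

Our point of departure is the paper [1] of Elisha and Dekel, which compares the layers of a deep network by a Besov smoothness index. In each layer one builds a Random Forest, expands it into geometric wavelets, and reads the index from the decay of the $M$-term error $\sigma_M$. The layers have very different dimensions $n$, so the comparison calls for estimates that are uniform in $n$.

Let $1/\tau=\alpha+1/p$, and consider $J$ trees in which no child has more than a fraction $\rho<1$ of the volume of its parent. The Jackson estimate of [1, Theorem 3.4] reads
$$\sigma_M(f)\le C\,J\,M^{-\alpha}N_\tau(f,\mathcal F),\tag{1.1}$$
where $N_\tau$ is the $\ell_\tau$ norm of the sequence of weighted wavelet norms. For constant fits ($r=1$) one has $C=C(p,\alpha,\rho)$. For fits of degree $r-1\ge1$ the constant also depends on $n$. The dimension-free equivalence of $N_\tau$ with a Besov semi-norm [1, Theorem 3.7] is likewise limited to $r=1$.

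An example shows where the limitation comes from. The proof of (1.1) bounds the maximum of a polynomial on a cell by its $L_p$ mean. For $\sum_i(x_i-\frac12)$ on $[0,1]^n$, the ratio of the maximum to the $L_2$ mean is $\sqrt{3n}$. Thus that step depends on the dimension already for linear fits. We avoid uniform norms, and obtain the following results.

1. For every $r$, the factor $CJ$ in (1.1) can be replaced by $C(p,\alpha)(rJ/(1-\rho))^{(1-1/p)_+}$, and $N_\tau$ by the smaller weak $\ell_\tau$ norm (Theorem 3.3). This improves (1.1) also for $r=1$.
2. For least squares fits, with $p=2$ or with $r=1$ and $1<p<\infty$, the worst value of $\sigma_M/N_\tau$ for $M\ge J$ has the order
$$J^{1-1/p}\,M^{-\alpha}\,\min\Big\{(1-\rho)^{-\tau},\ (M/J)^{1/(1+\alpha)}\Big\}^{\alpha(1-1/p)},\tag{1.2}$$
with constants that depend only on $p,\alpha,r$ (Theorems 3.5 and 5.1). The value $\rho=1$, which puts no restriction on the splits, is allowed.
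3. The Besov norm equivalence is dimension-free for every $r$ (Theorem 3.7). For one tree, so is the converse of the Jackson estimate (Theorem 4.1).

The closest earlier work is [1] and its predecessor [2]. Both build on the theory in fixed dimension of Dekel and Leviatan [3] and Karaivanov and Petrushev [4]. The later paper [5] also works with constant fits.

Gulgowski, Kamont and Passenbrunner [6], [7] study local orthonormal systems on arbitrary binary trees. They prove that these systems are greedy in $L_p$ and characterize the Bernstein inequality. Their constants depend on a uniform-norm inequality and on the dimension of the local space, hence on $n$. Their basis functions extend over both children of a node. The algorithm of [1] selects the children separately, and this causes the loss in (1.2).

We use the moment inequalities of Carbery and Wright [8], which refine a theorem of Bourgain [9]. Deriving a Jackson estimate from a bound on sums of normalized terms is a standard method [10], [11].

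Section 2 sets up the wavelet decomposition and collects facts about polynomials. Section 3 contains the Jackson estimates and the norm equivalence, whose proof is in the Appendix. Section 4 concerns the estimation of smoothness, Section 5 gives the extremal examples, and Section 6 lists what remains open.

## 2 Wavelet decomposition of a forest

Let $\mu$ be a probability measure on $\mathbb R^n$ with a log-concave density, and let $\Omega_0$ be a convex set of full measure. Normalized volume on a convex body, the setting of [1], is a special case. Functions take values in a Euclidean space, for instance $\mathbb R^{L-1}$ when there are $L$ classes, with norm $|\cdot|$. Let $\Pi$ be the space of polynomials of total degree at most $r-1$ with values in that space. All integrals are with respect to $\mu$, and we write
$$[g]_{s,\Omega}:=\Big(\frac1{\mu(\Omega)}\int_\Omega|g|^s\Big)^{1/s}.$$
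Throughout, $\alpha>0$, $1/\tau=\alpha+1/p$, and $p'=p/(p-1)$ if $p>1$. No constant depends on $n$, $L$ or $\mu$.

A *tree* $\mathcal T$, finite or infinite, has root $\Omega_0$. Each node is either a leaf or the disjoint union of two convex children of positive measure. The sibling of $\Omega$ is denoted by $\Omega^\dagger$. For $\frac12\le\rho\le1$ we call the tree *$\rho$-balanced* if
$$\mu(\Omega')\le\rho\,\mu(\Omega)\quad\text{whenever $\Omega'$ is a child of $\Omega$}.$$
Every tree is $1$-balanced. We put $\kappa:=r/(1-\rho)\in[2,\infty]$.

Each node carries a polynomial $Q_\Omega\in\Pi$, called its *fit*. Unless we say otherwise, the fits are arbitrary. For $f\in L_p$ there are two standard choices.

- The *best $L_p$ fit* minimizes $\|f-Q\|_{L_p(\Omega)}$ over $Q\in\Pi$.
- The *least squares fit* $Q_\Omega=P_\Omega f$, used only for $p>1$, is defined by $\int_\Omega\langle f-P_\Omega f,R\rangle=0$ for all $R\in\Pi$. For $r=1$ it is the mean of $f$ over $\Omega$.

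The geometric wavelet of a child $\Omega'$ of $\Omega$ is $\psi_{\Omega'}:=\mathbf 1_{\Omega'}(Q_{\Omega'}-Q_\Omega)$. For least squares fits,
$$\int\langle\psi_\Omega+\psi_{\Omega^\dagger},R\rangle=0,\qquad R\in\Pi.\tag{2.1}$$
The tree *reproduces* $f$ if the sum of $Q_{\Omega_0}$ and the wavelets of levels $1,\dots,l$ tends to $f$ in measure as $l\to\infty$.

A *forest* $\mathcal F$ consists of trees $\mathcal T_1,\dots,\mathcal T_J$ with positive weights $w_j$ of sum $1$. Nodes of different trees are regarded as distinct. The *terms* of the forest are the functions $w_j\psi_\Omega$, where $\Omega$ is a non-root node of $\mathcal T_j$. When their norms tend to zero, we list the nonzero terms as $h_1,h_2,\dots$ so that $a_m:=\|h_m\|_p$ is nonincreasing. Ties are broken arbitrarily, and a finite list is continued by zeros. With $f_0$ the weighted mean of the root fits, put
$$f_M:=f_0+\sum_{m\le M}h_m,\qquad \tilde f:=f_0+\sum_{m\ge1}h_m,\qquad\sigma_M(f):=\|\tilde f-f_M\|_p .$$
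The roots are always retained, since the sparsity norms below do not see them. Under the hypotheses of our Jackson theorems the series converges unconditionally in $L_p$. Hence $\tilde f=f$ when every tree reproduces $f$, as is assumed in [1].

We quote two inequalities from [8, Theorems 7 and 8]. There is an absolute constant $C_0\ge1$ such that, for every probability measure $\nu$ with a log-concave density and every real polynomial $T\ne0$ of degree at most $d$, where $d\ge1$,
$$\Big(\int|T|^{q/d}d\nu\Big)^{1/q}\le C_0\frac{\max(q,1)}{\max(s,1)}\Big(\int|T|^{s/d}d\nu\Big)^{1/s},\qquad 0<s\le q<\infty,$$
$$\nu\Big\{|T|\le t\int|T|\,d\nu\Big\}\le C_0\,d\,t^{1/d},\qquad t>0.\tag{2.2}$$
The normalized restriction of $\mu$ to a node is log-concave. Taking $T=|R|^2$ and $d=2r$ in the first inequality gives, with $A=2C_0$,
$$[R]_{2s,\Omega}\le A^r[R]_{s,\Omega},\qquad R\in\Pi,\quad 0<s<\infty.\tag{2.3}$$
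By iteration, any two means of finite order are equivalent on $\Pi$, with constants that depend only on $r$ and the two orders.

The next lemma says that the standard fits remain near best for some exponent below $p$. For results of this type in fixed dimension see [12].

**Lemma 2.1.** *Let $f\in L_p$ and let $Q_\Omega$ be either standard fit. There is $\eta\in(0,p)$, depending only on $p$, such that*
$$[Q_\Omega-R]_{p,\Omega}\le C(p,r)\,[f-R]_{\eta,\Omega},\qquad R\in\Pi.$$

*Proof.* Replacing $f$ by $f-R$, we may assume $R=0$. We omit $\Omega$ from the notation. For least squares take $\eta=(1+p)/2$. Then $[Q]_2^2\le[f]_\eta[Q]_{\eta'}$, and (2.3) gives the claim.

For the best $L_p$ fit put $\theta=\min(1,p)/2$. There are $c,C>0$, depending on $p$, such that all vectors $y,z$ satisfy
$$|y-z|^p-|y|^p\ge c|z|^p-C|y|^{p-\theta}|z|^\theta .$$
Indeed, for $|z|\ge4|y|$ we may take $c=(3/4)^p-(1/4)^p$. For $|z|=t|y|$ with $t<4$, the left side is at least $-\max(1,p)\,t|y|^p$, and both $t$ and $t^p$ are $O(t^\theta)$.

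Take $y=f$, $z=Q$ and integrate. By minimality, the integral of the left side is at most zero. Hölder's inequality, with $\eta=p-\theta/2$, then gives $[Q]_p^p\le C[f]_\eta^{p-\theta}[Q]_{2\eta}^\theta$. We finish by (2.3). ∎

## 3 Dimension-free geometric function space theory

The $\tau$-sparsity of the forest and its weak version are
$$N_\tau(f,\mathcal F):=\Big(\sum_m a_m^\tau\Big)^{1/\tau},\qquad N^*_\tau(f,\mathcal F):=\sup_m m^{1/\tau}a_m .$$
Both are taken to be infinite if the norms of the terms do not tend to zero. Clearly $N_\tau^*\le N_\tau$. For $w_j=1/J$, $N_\tau$ is the sparsity used in [1].

Call a family of nodes of one tree *halving* if $\mu(\Omega')\le\mu(\Omega)/2$ for any two members $\Omega'\subsetneq\Omega$. The following lemma takes the place of the uniform-norm estimate. Its constant grows only like $r^{1/p'}$, although the constant in (2.3) is exponential in $r$.

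**Lemma 3.1.** *Let $1<p<\infty$ and let $\Lambda$ be a finite family of nodes. For $\Omega\in\Lambda$ let $g_\Omega=\mathbf 1_\Omega R_\Omega$, where $R_\Omega\in\Pi$ and $\|g_\Omega\|_p\le1$. Then*
$$\Big\|\sum_{\Omega\in\Lambda}|g_\Omega|\Big\|_p\le C(p)\,K^{1/p'}(\#\Lambda)^{1/p},$$
*with (a) $K=r$ if $\Lambda$ is halving, and (b) $K=\kappa J$ if $\Lambda$ is any family in a $\rho$-balanced forest, $\rho<1$.*

*Proof.* (a) We may assume $\|g_\Omega\|_p=1$ for all $\Omega$. For $x\in U:=\bigcup_{\Omega\in\Lambda}\Omega$, let $v(x)$ be the measure of the smallest member of $\Lambda$ that contains $x$. Since $1/v\le\sum_\Omega\mathbf 1_\Omega/\mu(\Omega)$, we have $\int_U1/v\le\#\Lambda$.

On $\Omega$ define $u_\Omega:=\mu(\Omega)/v$. For fixed $x$, the numbers $u_\Omega(x)$ with $x\in\Omega\in\Lambda$ start at $1$ and at least double at each step. Hence
$$\sum_{\Omega\ni x}u_\Omega(x)^{-s}\le\sum_{k\ge0}2^{-ks}\le1+\frac1{s\ln2},\qquad s>0.\tag{3.1}$$
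In particular,
$$\sum_\Omega\frac1{\mu(\Omega)}\int_\Omega u_\Omega^{1/2}=\int_U\frac1v\sum_{\Omega\ni x}u_\Omega^{-1/2}\le4\,\#\Lambda .$$
We apply the Cauchy–Schwarz inequality on each $\Omega$, then (2.3), and then Cauchy–Schwarz in the sum:
$$\sum_\Omega\int_\Omega|g_\Omega|^pu_\Omega^{1/4}\le A^{rp}\sum_\Omega\Big(\frac1{\mu(\Omega)}\int_\Omega u_\Omega^{1/2}\Big)^{1/2}\le2A^{rp}\,\#\Lambda .$$
The measures $(\#\Lambda)^{-1}|g_\Omega|^pd\mu$ together form a probability measure on $\Lambda\times\Omega_0$. Jensen's inequality for $t\mapsto t^{1/r}$ therefore gives
$$\sum_\Omega\int_\Omega|g_\Omega|^pu_\Omega^{1/(4r)}\le2A^p\,\#\Lambda.\tag{3.2}$$
By Hölder's inequality and (3.1) with $s=1/(4r(p-1))$,
$$\Big(\sum_{\Omega\ni x}|g_\Omega(x)|\Big)^p\le(6pr)^{p-1}\sum_{\Omega\ni x}|g_\Omega(x)|^pu_\Omega(x)^{1/(4r)} .$$
Integrating and using (3.2) proves (a).

(b) Let $k=\lceil1/(1-\rho)\rceil$, so that $\rho^k\le e^{-1}$ and $k\le2/(1-\rho)$. Sort the members of $\Lambda$ by their tree and by their level modulo $k$. This gives $kJ$ halving families $\Lambda_i$. Apply (a) to each, and use $\sum_i(\#\Lambda_i)^{1/p}\le(kJ)^{1/p'}(\#\Lambda)^{1/p}$. ∎

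**Lemma 3.2.** *Let $1<p<\infty$ and let $(g_\lambda)$ be a countable family in $L_p$. Suppose each member has a label $i(\lambda)\in\{1,2,\dots\}$, no label is used more than twice, and*
$$\Big\|\sum_{\lambda\in I}g_\lambda\Big\|_p\le D\,(\#I)^{1/p}\Big(\min_{\lambda\in I}i(\lambda)\Big)^{-1/\tau}$$
*for all finite nonempty $I$. Then the family is unconditionally summable. For every real $t>0$, the sum of any subfamily with labels greater than $t$ has norm at most $C(\alpha)Dt^{-\alpha}$.*

*Proof.* At most $2^{k+2}t$ members have labels in $(2^kt,2^{k+1}t]$. Any sum of such members has norm at most $4D(2^kt)^{-\alpha}$. Summing over $k\ge0$ gives the bound for finite subfamilies. The Cauchy criterion gives the rest. ∎

We can now prove the Jackson estimate for all orders.

**Theorem 3.3.** *Let $0<p<\infty$, $r\ge1$ and $\rho<1$. Let $\mathcal F$ be a $\rho$-balanced forest with arbitrary fits and $N^*_\tau(f,\mathcal F)<\infty$. Then $\sum h_m$ converges unconditionally in $L_p$, and for $M\ge1$*
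$$\sigma_M(f)\le C(p,\alpha)\Big(\frac{rJ}{1-\rho}\Big)^{(1-1/p)_+}M^{-\alpha}N^*_\tau(f,\mathcal F).\tag{3.3}$$

*Proof.* Write $N^*=N^*_\tau(f,\mathcal F)$, so that $a_m\le N^*m^{-1/\tau}$. If $p\le1$, then
$$\sigma_M^p\le\sum_{m>M}a_m^p\le (N^*)^p\sum_{m>M}m^{-1-\alpha p}\le\frac{(N^*)^p}{\alpha p}M^{-\alpha p}.$$
If $p>1$, give $h_m$ the label $m$. By Lemma 3.1(b), Lemma 3.2 applies with $D=C(p)(\kappa J)^{1/p'}N^*$. Take $t=M$. ∎

Section 5.2 shows that the order of the constant in (3.3) is attained. Least squares fits have the additional cancellation (2.1), which gives an estimate with no balance condition.

**Lemma 3.4.** *Let the fits be least squares fits, and assume either $p=2$, or $r=1$ and $1<p<\infty$. Let $\Lambda$ be a finite family of non-root nodes of any forest. Suppose that for each $\Omega\in\Lambda$ the terms of both $\Omega$ and $\Omega^\dagger$ have norm at most $1$. Then the sum of the terms of $\Lambda$ has norm at most $C(p)J^{1/p'}(\#\Lambda)^{1/p}$.*

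*Proof.* By Hölder's inequality over the trees, it suffices to treat one tree, whose weight we absorb in $f$. Fix $g$ with $\|g\|_{p'}=1$.

*The case $p=2$.* Let $d\nu=|g|^2d\mu$. For a pair of siblings, call $\min\{\nu(\Omega),\nu(\Omega^\dagger)\}$ the *mass* of the pair. We first count pairs of large mass, by a count of branching nodes of the kind used in [13].

Among the members of any $k\ge1$ distinct pairs there are $k+1$ disjoint nodes. To see this, add the pairs in order of increasing level. No node chosen earlier lies strictly inside the parent of the new pair, and at most one contains it. Discard that node, if there is one, and add the two siblings. Since $\nu$ has total mass $1$, the $k$-th largest mass of a pair is at most $1/k$.

The functions $\psi_\Omega+\psi_{\Omega^\dagger}$ of distinct pairs are orthogonal. Indeed, either the two parents are disjoint, or one function is a polynomial on the parent of the other pair, and (2.1) applies.

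Let $\Lambda_2=\{\Omega\in\Lambda:\nu(\Omega)>\nu(\Omega^\dagger)\}$ and $\Lambda_1=\Lambda\setminus\Lambda_2$. Then
$$\sum_\Lambda\psi_\Omega=\sum_{\Lambda_2}(\psi_\Omega+\psi_{\Omega^\dagger})+\sum_{\Lambda_1}\psi_\Omega-\sum_{\Lambda_2}\psi_{\Omega^\dagger}.$$
No two members of $\Lambda_2$ are siblings, so the first sum has norm at most $(2\#\Lambda)^{1/2}$. For each wavelet in the other two sums, the inner product with $g$ is at most the square root of the mass of its pair. Each pair occurs at most twice. Therefore
$$\Big|\int\Big\langle\sum_\Lambda\psi_\Omega,g\Big\rangle\Big|\le(2\#\Lambda)^{1/2}+2\sum_{k\le\#\Lambda}k^{-1/2}\le6(\#\Lambda)^{1/2}.$$

*The case $r=1$.* From each pair that meets $\Lambda$ choose a member $S$ with $\mu(S)\le\mu(S^\dagger)$. The chosen nodes form a halving family. Let $g^*(x)$ be the supremum of $[g]_{1,\Omega}$ over the nodes containing $x$. Doob's inequality gives $\|g^*\|_{p'}\le p$.

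By (2.1), $\|\psi_{S^\dagger}\|_1=\|\psi_S\|_1$. Since $S^\dagger$ has at least half the measure of its parent, $[g]_{1,S^\dagger}\le2g^*$ on $S$. Hence
$$\Big|\int\langle\psi_{S^\dagger},g\rangle\Big|\le\|\psi_S\|_1[g]_{1,S^\dagger}\le2\int|\psi_S|\,g^* .$$
It follows that
$$\Big|\int\Big\langle\sum_\Lambda\psi_\Omega,g\Big\rangle\Big|\le\int\Big(\sum_S|\psi_S|\Big)(|g|+2g^*)\le(1+2p)\Big\|\sum_S|\psi_S|\Big\|_p .$$
Lemma 3.1(a) completes the proof. ∎

**Theorem 3.5.** *Let the fits be least squares fits, and assume either $p=2$, or $r=1$ and $1<p<\infty$. Let $\mathcal F$ be $\rho$-balanced, $\frac12\le\rho\le1$, with $N_\tau^*(f,\mathcal F)<\infty$. Then $\sum h_m$ converges unconditionally in $L_p$, and for $M\ge1$*
$$\sigma_M(f)\le C(p,\alpha)\,J^{1/p'}\,\Theta^{\alpha/p'}M^{-\alpha}N_\tau^*(f,\mathcal F),\qquad\Theta:=\min\Big\{\kappa^\tau,\Big(1+\frac MJ\Big)^{\frac1{1+\alpha}}\Big\}.\tag{3.4}$$
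*Moreover, let $f_M^+$ be obtained from $f_M$ by adding the missing siblings of the $M$ selected terms. Then*
$$\|\tilde f-f_M^+\|_p\le C(p,\alpha)\,J^{1/p'}M^{-\alpha}N^*_\tau(f,\mathcal F).\tag{3.5}$$

*Proof.* Label each nonzero term by the smaller of its own rank and the rank of its sibling, where a zero sibling has rank $\infty$. If the label is $i$, both terms of the pair have norm at most $N^*i^{-1/\tau}$. By Lemma 3.4, Lemma 3.2 applies with $D=C(p)J^{1/p'}N^*$. This gives the convergence. It also gives (3.5), because $\tilde f-f_M^+$ is the sum of the terms with labels greater than $M$.

To prove (3.4), put $t=M\Theta^{-1/p'}$ and write $\tilde f-f_M=G+H$. Here $G$ collects the unselected terms with labels greater than $t$, and $H$ the other unselected terms. Lemma 3.2 gives
$$\|G\|_p\le CJ^{1/p'}t^{-\alpha}N^*=CJ^{1/p'}\Theta^{\alpha/p'}M^{-\alpha}N^* .$$
The sum $H$ has at most $2t$ terms. Each has norm at most $N^*M^{-1/\tau}$, since it was not selected.

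If $\Theta=\kappa^\tau$, then $\rho<1$, and Lemma 3.1(b) gives
$$\|H\|_p\le C(J\Theta^{1/\tau})^{1/p'}t^{1/p}M^{-1/\tau}N^*=CJ^{1/p'}\Theta^{\alpha/p'}M^{-\alpha}N^* .$$
Otherwise $M\le J\Theta^{1+\alpha}$, and the triangle inequality gives
$$\|H\|_p\le2tM^{-1/\tau}N^*=2(M/\Theta)^{1/p'}M^{-\alpha}N^*\le2J^{1/p'}\Theta^{\alpha/p'}M^{-\alpha}N^* .\qquad∎$$

**Remark.** For $\rho=1$ and $M\ge J$, (3.4) becomes
$$\sigma_M(f)\le C(p,\alpha)\,J^{\frac1{p'(1+\alpha)}}M^{-\beta}N_\tau^*(f,\mathcal F),\qquad\beta:=\alpha\,\frac{\alpha+1/p}{\alpha+1}<\alpha.\tag{3.6}$$
Theorem 5.1 shows that this is best possible. For one tree in fixed dimension, the rate in (3.5) is essentially contained in [6], and for $p=2$ it follows from orthogonality. The new point in Theorem 3.5 is (3.4), which concerns the selection rule of [1].

We turn to the Besov semi-norms.

**Definition 3.6.** Let $w_r(f,\Omega)_\tau:=\|f-Q_\Omega\|_{L_\tau(\Omega)}$ and $E_r(f,\Omega)_\tau:=\min_{R\in\Pi}\|f-R\|_{L_\tau(\Omega)}$. Put
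$$|f|^\tau_{\tilde B^{\alpha,r}_\tau(\mathcal F)}:=\sum_{j=1}^Jw_j^\tau\sum_{\Omega\in\mathcal T_j}\big(\mu(\Omega)^{-\alpha}w_r(f,\Omega)_\tau\big)^\tau .$$
Define $|f|_{\hat B^{\alpha,r}_\tau(\mathcal F)}$ in the same way, with $E_r(f,\Omega)_\tau$ in place of $w_r(f,\Omega)_\tau$.

For $r=1$, least squares fits and equal weights, the first semi-norm is that of [1, Theorem 3.7]. The second does not depend on the fits.

**Theorem 3.7.** *Let $0<p<\infty$, $r\ge1$ and $\rho<1$. Let $\mathcal F$ be a $\rho$-balanced forest whose trees reproduce $f\in L_p$. Then*
$$|f|_{\tilde B_\tau^{\alpha,r}(\mathcal F)}\sim N_\tau(f,\mathcal F).$$
*For either standard fit, both quantities are also equivalent to $|f|_{\hat B_\tau^{\alpha,r}(\mathcal F)}$. The constants depend only on $p,\alpha,r,\rho$.*

The proof is in the Appendix. Under these hypotheses and for either standard fit, Theorems 3.3 and 3.7 give, for every $r$,
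$$\|f-f_M\|_p\le C(p,\alpha,r,\rho)\,J^{(1-1/p)_+}M^{-\alpha}\,|f|_{\hat B^{\alpha,r}_\tau(\mathcal F)} .$$

## 4 Smoothness analysis from the decay of the error

To infer smoothness from the decay of the error, as is done in [1], one needs a converse of the Jackson estimate. For one tree the converse is also dimension-free. For inverse estimates in fixed dimension see [3], [4], [7].

**Theorem 4.1.** *Let $1<p<\infty$, $r\ge1$, $\rho<1$ and $f\in L_p$. Let $\mathcal T$ be a $\rho$-balanced tree with least squares fits that reproduces $f$. Then*
$$\sup_{M\ge0}\,(M+1)^\alpha\|f-f_M\|_p\sim N^*_\tau(f,\mathcal T),$$
*with constants that depend only on $p,\alpha,r,\rho$.*

*Proof.* The upper bound for the supremum follows from Theorem 3.3 and $\sigma_0\le a_1+\sigma_1$. For the converse, let $a_m(g)$ denote the $m$-th largest wavelet norm of a function $g\in L_p$ on the same tree. The wavelets depend linearly on $g$. We claim that
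$$a_m(g)\le Cm^{-1/p}\|g\|_p.\tag{4.1}$$
In particular, $f_M$ is always defined.

Suppose $\|P_\Omega g\|_{L_p(\Omega)}>t$ for $k$ nodes, and let $g_\Omega$ be $\mathbf 1_\Omega P_\Omega g$ normalized in $L_{p'}$. By the definition of $P_\Omega$ and (2.3), $\int\langle g,g_\Omega\rangle\ge ct$. Summing, and using Lemma 3.1(b) in $L_{p'}$, we get $ckt\le Ck^{1/p'}\|g\|_p$. Thus $k\le Ct^{-p}\|g\|_p^p$. A wavelet of norm greater than $2t$ belongs to such a node or to a child of one. This proves (4.1).

Next let $h=\mathbf 1_{\Omega}R$, where $\Omega$ is a node and $R\in\Pi$. Let $\Omega^{(k)}$ be the $k$-th ancestor of $\Omega=\Omega^{(0)}$. Only the children of the nodes $\Omega^{(k)}$, $k\ge1$, can carry nonzero wavelets of $h$. With $\gamma=1/\eta-1/p>0$, Lemma 2.1 and Hölder's inequality give
$$\|P_{\Omega^{(k)}}h\|_{L_p(\Omega^{(k)})}\le C\mu(\Omega^{(k)})^{-\gamma}\|h\|_\eta\le C\rho^{k\gamma}\|h\|_p .$$
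Hence $\sum_ma_m(h)^s\le C\|h\|_p^s$ for $s:=\min(1,\tau/2)$. Since $s\le1$ and the wavelets of $f_0$ vanish,
$$\sum_ma_m(f_M)^s\le C\sum_{m\le M}a_m(f)^s.\tag{4.2}$$

Let $D$ be the supremum in the theorem, and let $B_K=\max_{m\le K}m^{1/\tau}a_m(f)<\infty$. For $M\le K$, the right side of (4.2) is at most $CB_K^sM^{1-s/\tau}$. Given $m\le K$ and $0<\varepsilon<1$, take $M=\lfloor\varepsilon m\rfloor$. By (4.1) and (4.2),
$$a_m(f)\le a_{\lceil m/2\rceil}(f-f_M)+a_{\lceil m/2\rceil}(f_M)\le Cm^{-1/\tau}\big(\varepsilon^{-\alpha}D+\varepsilon^{1/s-1/\tau}B_K\big).$$
Choose $\varepsilon$ with $C\varepsilon^{1/s-1/\tau}\le\frac12$. Then $B_K\le2C\varepsilon^{-\alpha}D$ for every $K$. ∎

**Remarks.**

(i) Log-concavity and convexity enter Theorem 3.5 only through (2.3). That inequality is trivial for $r=1$, and it is not used when $p=2$ and $\rho=1$. Hence (3.5) and (3.6) hold for every compactly supported probability measure and all measurable splits. In particular, they hold when fits, norms and errors are all computed on one training set. For $p=2$ their constants depend on $\alpha$ alone.

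(ii) On unbalanced trees the worst-case decay of $\sigma_M$ understates the sparsity index. For $p=2$ and $\alpha=1$, the exponent in (3.6) is $3/4$. By (3.5), keeping siblings together restores the exponent $\alpha$ and at most doubles the number of terms.

## 5 Examples and sharpness results

### 5.1 The worst case for least squares fits

Let $\Theta_1$ be the quantity $\Theta$ of (3.4) with $\kappa$ replaced by $1/(1-\rho)$. Then $\Theta_1\le\Theta\le r^\tau\Theta_1$, and $\Theta_1=\Theta$ if $r=1$ or $\rho=1$.

**Theorem 5.1.** *Let $1<p<\infty$, $r\ge1$, $\frac12\le\rho\le1$ and $M\ge J\ge1$. On $[0,1]^2$ with Lebesgue measure there are a bounded real function $f$ and a forest of $J$ equally weighted, finite, $\rho$-balanced trees with the following properties. The splits are parallel to an axis, the fits are least squares fits, every tree reproduces $f$, and*
$$\sigma_M(f)\ge c(p,\alpha)\,J^{1/p'}\Theta_1^{\alpha/p'}M^{-\alpha}N_\tau(f,\mathcal F)>0 .$$

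*Proof.* We first take $r=1$ and work on $[0,1]$. Put
$$m=\lceil M/J\rceil,\quad b=1+\tau/p'=\tau(1+\alpha),\quad K=\max\{1,\lfloor\Theta_1^{1/\tau}\rfloor-1\},\quad T=\lceil mK^{-b}\rceil .$$
Then $\frac13\Theta_1^{1/\tau}\le K\le\Theta_1^{1/\tau}$ and $K/(K+1)\le\rho$. Also $K^b\le1+M/J\le2m$, so $TK^b\le3m$.

By repeated bisection produce at least $m+T$ disjoint intervals, and assign zero wavelets to these splits. Bisect $m$ of the intervals once more. To the two halves of each, assign constant wavelets of opposite signs and of norm $2$.

In each of $T$ further intervals $I_0$, make $K$ successive splits. They produce intervals $I_0\supset I_1\supset\dots\supset I_K$ with a common endpoint and $\mu(I_k)=\frac K{K+1}\mu(I_{k-1})$. Assign
$$\psi_{I_k}=\mu(I_k)^{-1/p}\mathbf 1_{I_k},\qquad\psi_{I_k^\dagger}=-K\mu(I_k)^{-1/p}\mathbf 1_{I_k^\dagger}.$$
Their norms are $1$ and $K^{1/p'}$.

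Let $f$ be the sum of all the assigned functions. Each pair has integral zero, so they are exactly the wavelets of $f$. Let $\mathcal F$ consist of $J$ copies of this tree. In one tree,
$$\sum\|\psi_\Omega\|_p^\tau=2^{1+\tau}m+TK(1+K^{\tau/p'})\le(2^{1+\tau}+6)\,m .$$
Since $Jm\le2M$, we get $N_\tau(f,\mathcal F)\le CM^{1/\tau}/J$, that is,
$$J^{1/p'}M^{-\alpha}N_\tau(f,\mathcal F)\le C(M/J)^{1/p}.\tag{5.1}$$

The forest has at least $2mJ\ge M$ terms of norm $2/J$. So none of the terms $\psi_{I_k}/J$ is selected. The siblings $\psi_{I_k^\dagger}$ vanish on $I_K$. On each of the $T$ intervals $I_K$ we therefore have $f-f_M\ge K\mu(I_0)^{-1/p}$, and $\mu(I_K)\ge\mu(I_0)/e$. Consequently
$$\sigma_M(f)\ge e^{-1/p}KT^{1/p}\ge e^{-1/p}m^{1/p}K^{1-b/p}\ge c\,(M/J)^{1/p}\Theta_1^{\alpha/p'},$$
where we used $1-b/p=\alpha\tau/p'$. With (5.1), this is the required bound.

For general $r$, use the cells $I\times[0,1]$ and the function $f(x)\ell(y)$. Here $\ell$ is the Legendre polynomial of degree $r-1$ on $[0,1]$, normalized in $L_p$. Let $f_I$ be the mean of $f$ on $I$. On the cell, $(f(x)-f_I)\ell(y)$ is orthogonal to every monomial $x^iy^j$ with $i+j\le r-1$. For $j<r-1$ this follows by integrating in $y$. For $j=r-1$ we have $i=0$, and it follows by integrating in $x$. Thus the least squares fit is $f_I\ell(y)$, and all wavelet norms and errors are unchanged. ∎

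Theorems 3.5 and 5.1 together prove (1.2). In particular, (1.1) fails without a balance condition for every $1<p<\infty$, $\alpha>0$ and $r\ge1$.

### 5.2 The constant for general fits

We show that the factor $(\kappa J)^{1/p'}$ in (3.3) is attained, up to a constant depending on $p>1$ and $\alpha$. For $\kappa<8$ this follows from Theorem 5.1. So let $\kappa\ge8$ and $K=\lfloor\kappa/4\rfloor$.

Take normalized volume on the simplex $\Omega_0=\{x_i\ge0,\ \sum x_i\le1\}$. The function $s(x)=n(1-\sum x_i)$ has density $(1-s/n)^{n-1}$ on $[0,n]$. Put $U_k=\rho^{k/n}\Omega_0$. For $1\le k\le K$, split $U_{k-1}$ into $U_k$ and the slab $U_{k-1}\setminus U_k$. This tree is $\rho$-balanced. Since
$$n(1-\rho^{K/n})\le K\ln(1/\rho)\le2K(1-\rho)\le r/2,$$
the cell $U_K$ contains $\{x\in\Omega_0:s(x)\ge r/2\}$.

Let $R$ be $s^{r-1}$ normalized in $L_p$. As $n\to\infty$, the law of $s$ under $|R|^pd\mu$ tends to the Gamma law of shape $p(r-1)+1\ge r$. By the Paley–Zygmund inequality, this law gives mass at least $1/8$ to $[r/2,\infty)$. Hence $\int_{U_K}|R|^p\ge1/9$ for large $n$.

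Choose the fit $kR$ on $U_k$ and $(k-1)R$ on $U_{k-1}\setminus U_k$. The nonzero wavelets are $\mathbf 1_{U_k}R$, $1\le k\le K$. For $J$ equally weighted copies of the tree and $M=\lfloor KJ/2\rfloor$,
$$\sigma_M\ge9^{-1/p}K/2,\qquad M^{-\alpha}N_\tau\le3^\alpha(KJ)^{1/p}/J .$$
The ratio is at least $c(p,\alpha)(\kappa J)^{1/p'}$.

### 5.3 The classical modulus of smoothness

Let $\omega_r(f,\Omega)_\tau=\sup_h\|\Delta_h^rf\|_{L_\tau(\Omega)}$, where the $r$-th difference at $x$ is set to zero unless $[x,x+rh]\subset\Omega$. We show that, for every $r$, Theorem 3.7 fails if $E_r$ is replaced by $\omega_r$.

Split $[0,1]^n$ once, by the hyperplane $\sum x_i=n/2$. Let $f=\pm1$ on the two leaves $\Omega_\pm$, where the modulus then vanishes. Let $Q$ be the root fit. Each leaf has measure $\frac12$, so (2.2) and (2.3) give
$$\|1\mp Q\|_{L_p(\Omega_0)}\le C(p,r)\|\psi_{\Omega_\pm}\|_p .$$
Since $(1-Q)+(1+Q)=2$, we get $N_\tau\ge c(p,r)>0$ for all $n$.

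Now put $u=r\sum|h_i|$. The set of $x$ for which $[x,x+rh]$ lies in the cube has measure $\prod(1-r|h_i|)_+\le e^{-u}$. A nonzero difference also requires $|\sum x_i-n/2|\le u$. Therefore
$$\omega_r(f,\Omega_0)_\tau^\tau\le2^{r\tau}\sup_{u\ge0}\ \min\Big\{e^{-u},\ \mu\Big\{\Big|\sum x_i-\frac n2\Big|\le u\Big\}\Big\}.$$
By the central limit theorem, this tends to zero as $n\to\infty$.

## 6 Conclusion

The Jackson estimate and the norm equivalence of [1] hold for every polynomial order with constants independent of the dimension. For least squares fits, with $p=2$ or $r=1$, the effect of the number of trees and of the balance of the splits is given by (1.2).

Three questions are not settled here. We do not determine the best dependence on $r$ in (3.4) when $\rho<1$. We do not prove (3.4) when both $r>1$ and $p\ne2$, although the lower bound of Theorem 5.1 covers that case. Finally, Theorem 4.1 concerns one tree, and its proof does not control cancellation between the errors of different trees.

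## Appendix: Proof of Theorem 3.7

The $\tau$-th powers of all three quantities are sums over the trees with the same weights $w_j^\tau$. So we may consider one tree. Write $N$ for its sparsity, and $\tilde B$, $\hat B$ for the two semi-norms. Note that $\mu(\Omega)^{-\alpha}\|g\|_{L_\tau(\Omega)}=\mu(\Omega)^{1/p}[g]_{\tau,\Omega}$.

*Step 1: $N\le C\tilde B$.* Let $\Omega'$ be a child of $\Omega$. Then $\mu(\Omega')\ge(1-\rho)\mu(\Omega)$, and (2.3) gives
$$\begin{aligned}\|\psi_{\Omega'}\|_p&\le C\mu(\Omega')^{-\alpha}\|Q_{\Omega'}-Q_\Omega\|_{L_\tau(\Omega')}\\&\le C\big(\mu(\Omega')^{-\alpha}w_r(f,\Omega')_\tau+\mu(\Omega)^{-\alpha}w_r(f,\Omega)_\tau\big).\end{aligned}$$
Raise this to the power $\tau$ and sum. Each node occurs at most three times on the right.

*Step 2.* We show that for $\tau\le\eta<p$,
$$\Big(\sum_{\Omega\in\mathcal T}\big(\mu(\Omega)^{1/p}[f-Q_\Omega]_{\eta,\Omega}\big)^\tau\Big)^{1/\tau}\le C(p,\alpha,\eta,\rho)\,N.\tag{A.1}$$
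The case $\eta=\tau$ is $\tilde B\le CN$.

Let $D_k(\Omega)$ be the set of descendants of $\Omega$ that lie $k$ levels below it. Put $F_{k,\Omega}=\sum_{\Omega'\in D_k(\Omega)}\psi_{\Omega'}$ and $\gamma=1/\eta-1/p>0$. The nodes of $D_k(\Omega)$ are disjoint, and Hölder's inequality gives $\|\psi_{\Omega'}\|_\eta\le(\rho^k\mu(\Omega))^\gamma\|\psi_{\Omega'}\|_p$. Since $\tau\le\eta$,
$$\mu(\Omega)^{1/p}[F_{k,\Omega}]_{\eta,\Omega}\le\rho^{k\gamma}\Big(\sum_{\Omega'\in D_k(\Omega)}\|\psi_{\Omega'}\|_p^\tau\Big)^{1/\tau}.$$
A node has at most one $k$-th ancestor. So the $\ell_\tau$ norm over $\Omega$ of the left side is at most $\rho^{k\gamma}N$.

As the tree reproduces $f$, we have $f-Q_\Omega=\sum_{k\ge1}F_{k,\Omega}$ in measure on $\Omega$. Let $s=\min(1,\tau)$. Fatou's lemma, along an almost everywhere convergent subsequence, gives
$$[f-Q_\Omega]_{\eta,\Omega}^s\le\sum_{k\ge1}[F_{k,\Omega}]_{\eta,\Omega}^s .$$
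By Minkowski's inequality in $\ell_{\tau/s}$, the $s$-th power of the left side of (A.1) is at most $\sum_{k\ge1}\rho^{k\gamma s}N^s$. This proves (A.1), and with it the first assertion of the theorem.

*Step 3: $\tilde B\sim\hat B$ for the standard fits.* Clearly $\hat B\le\tilde B$. Assume $\hat B<\infty$, and choose $R_\Omega\in\Pi$ attaining $E_r(f,\Omega)_\tau$.

The tree with the fits $R_\Omega$ also reproduces $f$. Indeed, on a leaf we have $f=Q_\Omega$ almost everywhere, so $E_r(f,\Omega)_\tau=0$ there. The $\tau$-th power of the $L_\tau$ error at level $l$ is therefore
$$\sum_{\Omega\text{ of level }l}E_r(f,\Omega)_\tau^\tau\le\rho^{l\alpha\tau}\hat B^\tau\longrightarrow0 .$$

Let $\eta$ be the larger of $\tau$ and the exponent of Lemma 2.1. Steps 1 and 2 hold for arbitrary fits. Applied to the fits $R_\Omega$, they give
$$\sum_\Omega\big(\mu(\Omega)^{1/p}[f-R_\Omega]_{\eta,\Omega}\big)^\tau\le C\hat B^\tau .$$
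Finally, by Lemma 2.1,
$$[f-Q_\Omega]_{\tau,\Omega}\le C\big([f-R_\Omega]_{\tau,\Omega}+[Q_\Omega-R_\Omega]_{p,\Omega}\big)\le C[f-R_\Omega]_{\eta,\Omega}.$$
Hence $\tilde B\le C\hat B$. ∎

## References

[1] O. Elisha and S. Dekel, Function space analysis of deep learning representation layers, arXiv:1710.03263, 2017.

[2] O. Elisha and S. Dekel, Wavelet decompositions of Random Forests: smoothness analysis, sparse approximation and applications, *J. Mach. Learn. Res.* 17 (2016), no. 198, 1–38.

[3] S. Dekel and D. Leviatan, Adaptive multivariate approximation using binary space partitions and geometric wavelets, *SIAM J. Numer. Anal.* 43 (2005), 707–732.

[4] B. Karaivanov and P. Petrushev, Nonlinear piecewise polynomial approximation beyond Besov spaces, *Appl. Comput. Harmon. Anal.* 15 (2003), 177–223.

[5] I. Ben-Shaul and S. Dekel, Sparsity-Probe: analysis tool for deep learning models, arXiv:2105.06849, 2021.

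[6] J. Gulgowski, A. Kamont and M. Passenbrunner, Properties of local orthonormal systems, Part I: Unconditionality in $L^p$, $1<p<\infty$, arXiv:2303.16470.

[7] J. Gulgowski, A. Kamont and M. Passenbrunner, Properties of local orthonormal systems, Part II: Geometric characterization of Bernstein inequalities, arXiv:2304.05647.

[8] A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.* 8 (2001), 233–248.

[9] J. Bourgain, On the distribution of polynomials on high dimensional convex sets, *Lecture Notes in Math.* 1469, Springer, 1991, 127–137.

[10] R. DeVore, B. Jawerth and V. Popov, Compression of wavelet decompositions, *Amer. J. Math.* 114 (1992), 737–785.

[11] V. Temlyakov, The best $m$-term approximation and greedy algorithms, *Adv. Comput. Math.* 8 (1998), 249–265.

[12] L. Brown and B. Lucier, Best approximations in $L^1$ are near best in $L^p$, $p<1$, *Proc. Amer. Math. Soc.* 120 (1994), 97–100.

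[13] A. Cohen, R. DeVore, P. Petrushev and H. Xu, Nonlinear approximation and the space $BV(\mathbb R^2)$, *Amer. J. Math.* 121 (1999), 587–628.
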